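\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{paralist}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title[Factorial convergence for fractional programs]{Factorial convergence and a trichotomy of rates for fractional programs with convex polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yang, Jiao, and Lee used the Charnes--Cooper transformation and high-degree perturbations to build a convergent semidefinite hierarchy for fractional programs with convex polynomial data.
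We determine its order of convergence for every instance that satisfies their hypotheses.
The error at level $r$ either vanishes for all $r$, or lies between $(c_1/r)^{2r}$ and $(c_2/r)^{2r}$, or equals $r^{-\kappa+o(1)}$ for some real $\kappa\geq4$.
An algebraic property of the Lagrangian decides which case occurs, and the third is excluded for almost every convex numerator.
We also prove convergence and solution extraction without the Slater condition, boundedness of the feasible set, or a rank condition.
\end{abstract}

\keywords{Fractional programs; convex polynomials; high-degree perturbation method; convergence rates; entire functions of exponential type.}

\maketitle

\section{Introduction}\label{sect:1}

A fractional program minimizes a ratio of two functions.
This paper concerns the problem
\begin{equation}\label{FP}
v^*:=\inf_{x\in K}\frac{f(x)}{g(x)},\qquad K:=\{x\in\R^n\mid h_i(x)\leq0,\ i=1,\ldots,m\},\tag{FP}
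\end{equation}
where $f,-g,h_1,\ldots,h_m$ are convex polynomials, and $f\geq0$ and $g>0$ on $K$.
The ratio need not be convex.
It can be removed by the parametric method of Dinkelbach~\cite{Dinkelbach}, or by the Charnes--Cooper transformation (CCT) \cite{CC,Schaible}, which gives one convex problem.

The dual of that problem requires a convex polynomial to be nonnegative, and such a polynomial may fail to be a sum of squares (SOS) \cite{Blekherman,Saunderson}.
Yang, Jiao, and Lee~\cite{YJL} therefore added the perturbation of degree $2r$ due to Lasserre and Netzer~\cite{LN}; see \cite{GuoSun,GuoJiao} for related relaxations of semi-infinite problems.
The result is a semidefinite program (SDP) with one matrix block and scalar multipliers.
Their main results \cite[Theorems 4.3 and 4.4]{YJL} assume that $K$ is bounded and that the Slater condition holds.
They state that the SDP values $v_r$ tend to $v^*$, and that a minimizer can be read off from an optimal moment matrix of rank one.
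No rate is given.

The quantitative results that we know for such perturbations give polynomial rates.
Klep, Magron, and Sch\"otz~\cite{KMS} bounded the degree in a variant of Lasserre's approximation theorem~\cite{Lasserre2006} by a power of the inverse accuracy.
Using Carleman's condition, they also showed, without a degree bound, that the weights $1/(2k)!$ suffice in that theorem.
Gribling, de Klerk, and Vera~\cite{GKV} obtained SOS approximations on the cube with error $O(r^{-2}\log^3r)$ in the Chebyshev coefficient norm.

More is known for other SOS hierarchies.
Blomenhofer et al.~\cite{Blom} announced, with formal verification, the worst-case rate $r^{-4}$ for the Putinar hierarchy under the linear independence constraint qualification.
Zhao and Gan~\cite{ZG} proved the same worst-case rate on the torus, where Bach and Rudi~\cite{BR} had obtained bounds of exponential type under second-order conditions.
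For convex programs with a positive definite Hessian at the minimizer, the Putinar hierarchy, which has an SOS multiplier for each constraint, terminates under standard assumptions \cite{Lasserre2009,dKL}.
The hierarchy of \cite{YJL} behaves differently.
We shall see that it never terminates unless it is exact from the start, but that its error typically decays faster than every geometric sequence.

Our main step is to write a convex Lagrangian as the squared norm of a vector-valued entire function of exponential type, on all of $\R^n$.
Convexity supplies the necessary control at infinity, and the Taylor coefficients of this function produce the factorial rate.
Several ingredients have precedents.
Gluing local SOS decompositions goes back to Fefferman and Phong~\cite{FP} and is used in \cite{BR}.
Averaging against a squared kernel is the method of \cite{FF,KMS}.
Truncation of analytic certificates and semialgebraic growth arguments appear in \cite{ZG}.
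Stengle~\cite{Stengle} derived degree lower bounds from extremal properties of Chebyshev polynomials.

\subsection*{Contributions}

Call $f-v^*g+\sum_i\lambda_ih_i$, with $\lambda\geq0$, an \emph{optimal Lagrangian} if it is nonnegative on $\R^n$.
The hierarchy of \cite{YJL} is left unchanged throughout.
\begin{enumerate}[\upshape (i)]
\item Under the Slater condition we prove a trichotomy (Theorem~\ref{main}).
If some optimal Lagrangian is SOS, then $v_r=v^*$ for all $r$.
If none is SOS, but one agrees with an SOS to every order at a minimizer, then
\begin{equation*}
(c_1/r)^{2r}\leq v^*-v_r\leq(c_2/r)^{2r}.
\end{equation*}
Otherwise $v^*-v_r=r^{-\kappa+o(1)}$ with $4\leq\kappa<\infty$.
These are two-sided estimates for each individual instance.
All three cases occur, and $\kappa$ need not be an integer.
\item If an optimal Lagrangian has a positive definite Hessian at the minimizer, then the error is at most $(c/r)^{2r}$, and the extracted point lies within $(c/r)^r$ of the minimizer (Theorem~\ref{nondeg}).
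This covers almost every convex numerator.
\item Without the Slater condition or a rank condition, the values converge, and every optimal moment vector gives a point that is feasible and optimal up to $O(r^{-4})$ (Theorem~\ref{extract}).
The exponent $4$ is the one found in \cite{Blom,ZG} for other hierarchies.
In all our results, boundedness of $K$ is replaced by a bound on one minimizer.
\end{enumerate}

Section~\ref{sect:2} collects facts about real and convex polynomials.
Section~\ref{sect:3} estimates the perturbation needed to make a polynomial SOS.
Section~\ref{sect:4} applies these estimates to \eqref{FP}, gives examples, and treats the nondegenerate case.
Section~\ref{sect:5} lists what remains open.

\section{Preliminaries}\label{sect:2}

\subsection{Basic notation}
We write $\|\cdot\|$ for Euclidean and Hilbert space norms, $\R[x]_k$ for the polynomials of degree at most $k$, and $\lceil x\rceil_k$ for the vector of monomials in $\R[x]_k$.
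The sum of the absolute values of the coefficients of $q$ is $\|q\|_1$.
For a power series $w$, the sum of its terms of degree at most $k$ is $w_{\leq k}$.
The SOS cone is $\Sigma$, and $\Sigma_{2k}:=\Sigma\cap\R[x]_{2k}$.
For polynomials, $p\succeq q$ means $p-q\in\Sigma$.

We fix $L>0$ and a degree bound $2d$ with $d\geq2$; nonnegative quadratics are SOS, so $d=1$ needs no discussion.
The letter $c$ denotes positive constants that may change from line to line.
They never depend on the level $r$, the scale $\delta$, or the base point $u$ used below.

\subsection{Real polynomials}
We use the following known results.

\begin{lemma}\label{known}
\begin{enumerate}[\upshape (i)]
\item {\rm (See \cite{Lasserre2015}.)} The cone $\Sigma_{2k}$ is closed and semialgebraic.
If $b\in\R[t]$ is nonnegative on $\R$, then $b(x_j)\in\Sigma$.
If $b$ is also even, then $b(\|x\|)\in\Sigma$, because a polynomial nonnegative on $[0,\infty)$ has the form $\sigma_0+t\sigma_1$ with $\sigma_0,\sigma_1$ SOS.
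\item {\rm (Hurwitz; see \cite{Reznick}.)} If $\alpha_0+\cdots+\alpha_n=2k$ with $\alpha_j\in\mathbb N$, then $\sum_{j=0}^n\alpha_jx_j^{2k}-2k\,x_0^{\alpha_0}\cdots x_n^{\alpha_n}$ is SOS.
\item {\rm (\cite[Lemma 8]{HN}.)} If $p$ is SOS-convex, that is, $z^T\nabla^2p(x)z$ is SOS in $(x,z)$, and $\nabla p(u)=0$, then $p-p(u)\in\Sigma$.
\item {\rm (V.~Markov; see \cite{Rivlin}.)} If $\sum_{k\leq N}a_kt^k$ is bounded in modulus by $1$ on $[-1,1]$, then $|a_k|\leq N^k/k!$.
\item {\rm (Effective real Nullstellensatz \cite{LPR}.)} If the origin is the only real zero of $p\in\R[x]_{2d}$, then $\|x\|^{2k}+\sigma=qp$ for some $\sigma\in\Sigma$, $q\in\R[x]$, and $k$ bounded in terms of $n$ and $d$.
\item {\rm (Puiseux expansion; see \cite{BCR}.)} A nonnegative semialgebraic function of $\delta\in(0,1]$ either vanishes for all small $\delta$, or is asymptotic to $a\delta^\kappa$ as $\delta\downarrow0$, with $a>0$ and $\kappa\in\mathbb Q$.
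\end{enumerate}
\end{lemma}

Put $\Theta_r(x):=\sum_{j=1}^n(x_j/L)^{2r}$.
Changing signs of variables in (ii) and setting $x_0=1$, we obtain, for $q\in\R[x]_{2r}$,
\begin{equation}\label{hur}
\pm q\preceq\|q\|_1\Bigl(1+\sum_{j=1}^nx_j^{2r}\Bigr),\qquad \pm q\preceq\|q(L\,\cdot)\|_1(1+\Theta_r).
\end{equation}
Hence, for $p\in\R[x]_{2d}$ and $r\geq d$, the number
\begin{equation*}
\varepsilon_r(p):=\min\{\varepsilon\geq0\mid p+\varepsilon(1+\Theta_r)\in\Sigma\}
\end{equation*}
is well defined and at most $\|p(L\,\cdot)\|_1$.

\begin{lemma}\label{dom}
Let all terms of $q$ have degrees in $[2M,2N]$. Then, for every $\rho>0$,
\begin{equation*}
\pm q\preceq\|q(\rho\,\cdot)\|_1\bigl((\|x\|/\rho)^{2M}+(\|x\|/\rho)^{2N}\bigr).
\end{equation*}
If $q$ has no terms of degree $2M$ and $\theta>0$, then $\pm q\preceq\theta\|x\|^{2M}+A\|x\|^{2N}$, where $A$ depends only on $\theta$, $M$, $N$, and an upper bound for $\|q\|_1$.
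\end{lemma}

\begin{proof}
For the first claim we may take $\rho=1$.
Write each monomial as $x^\alpha x^\beta$ with $M\leq|\alpha|,|\beta|\leq N$.
Then $\pm2x^\alpha x^\beta\preceq x^{2\alpha}+x^{2\beta}$, and $x^{2\alpha}\preceq\|x\|^{2|\alpha|}\preceq\|x\|^{2M}+\|x\|^{2N}$ by Lemma~\ref{known}(i).
For the second claim take $\rho$ small and use $\|q(\rho\,\cdot)\|_1\leq\rho^{2M+1}\|q\|_1$.
\end{proof}

\begin{definition}
A polynomial $p$ is \emph{SOS to order $k$ at $u$} if there is $\sigma\in\Sigma$ such that $(p-\sigma)(u+\cdot)$ has no terms of degree at most $k$.
It is \emph{locally SOS at $u$} if this holds for every $k$.
\end{definition}

The next lemma turns this property into an inequality with room to spare.
Arguments of this kind are familiar for local rings; cf.\ Scheiderer~\cite{Scheiderer}.

\begin{lemma}\label{slack}
There is an integer $M_0=M_0(n,d)\geq1$ with the following property.
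Let $p$ have degree at most $2d$ and at most $n$ variables, let the origin be its only real zero, and let $p$ be SOS to order $2M_0$ there.
Then, with $M=M_0$,
\begin{equation}\label{local}
p\succeq2a\|x\|^{2M}-A_0\|x\|^{2N}\quad\text{for some } a,A_0>0\text{ and }N>\max\{M,d\}.
\end{equation}
If instead $p(0)=0$, $\nabla p(0)=0$, and $\nabla^2p(0)$ is positive definite, then \eqref{local} holds with $M=1$.
\end{lemma}

\begin{proof}
Multiply the identity in Lemma~\ref{known}(v) by a positive power of $\|x\|^2$.
This gives $\|x\|^{2M_0}+\sigma=qp$ with $\sigma\in\Sigma$, $q(0)=0$, and $M_0$ depending only on $n$ and $d$.
Squaring Taylor polynomials of $\sqrt{1-q}$ shows that $1-q$ is locally SOS at $0$.
Thus $p-\|x\|^{2M_0}=(1-q)p+\sigma$ is an SOS plus terms of degree greater than $2M_0$, and Lemma~\ref{dom} gives \eqref{local}.
In the second case, apply Lemma~\ref{dom} to the terms of $p$ of degree greater than $2$.
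\end{proof}

\subsection{Convex polynomials}
Convexity enters through two lemmas.
The important point in the first is that $A$ does not depend on $u$.

\begin{lemma}\label{convex}
Let $p\in\R[x]_{2d}$ be convex and nonnegative, with $p(0)=0$.
\begin{enumerate}[\upshape (i)]
\item If $p$ has no other zero, then $p(x)\geq c\min\{\|x\|^2,\|x\|^{2d}\}$ on $\R^n$.
\item For every $\epsilon>0$ there is $A>0$ such that
\begin{equation*}
p(x)+\epsilon+A\|x-u\|^{2d}\succeq p(u)/2\quad\text{for all }u\in\R^n.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=p_2+\cdots+p_{2d}$ with $p_k$ homogeneous of degree $k$.
For $t\in[0,1]$ we have $0\leq p(tx)\leq p(x)$.
Equivalence of norms on $\R[t]_{2d}$ gives
\begin{equation}\label{parts}
\sum_k|p_k(x)|\leq c\,p(x).
\end{equation}
For $x\neq0$ the left side is at least $\min\{\|x\|^2,\|x\|^{2d}\}\,p(x/\|x\|)$, which proves (i).

By \eqref{parts}, $p(2x)\leq c\,p(x)$, and so convexity yields $p(u+z)\leq c\,(p(u)+p(z))$.
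Put $t:=p(u)+\epsilon$ and
\begin{equation*}
R(z):=\bigl(p(u+t^{1/(2d)}z)-p(u)\bigr)/t.
\end{equation*}
For $\|z\|\leq1$ we have $p(t^{1/(2d)}z)\leq c(1+t)\leq c(1+1/\epsilon)t$.
Hence $R$ is bounded on the unit ball independently of $u$, and $\|R\|_1$ is bounded too.
Since $R(0)=0$, Lemma~\ref{dom} gives $-R\preceq\frac12+A\|z\|^{2d}$.
Substituting $z=t^{-1/(2d)}(x-u)$, we get $p(x)\succeq p(u)-t/2-A\|x-u\|^{2d}$, and (ii) follows.
\end{proof}

The second lemma combines Glaeser's inequality~\cite{Glaeser} with SOS-convex regularization, as used in \cite{ACZ}.

\begin{lemma}\label{quartic}
If $p\in\R[x]_{2d}$ is convex and nonnegative, then $p+A(\|x\|^4+\|x\|^{2d})\in\Sigma$, where $A$ depends only on $n$, $d$, and an upper bound for $\|p\|_1$.
\end{lemma}

\begin{proof}
Let $H:=\nabla^2p$.
After a rotation, $H(0)=\operatorname{diag}(\theta_1^2,\ldots,\theta_n^2)$ with $\theta_i\geq0$.
For $z=\mathbf e_i\pm\mathbf e_j$, the polynomial $\phi(t):=z^TH(t\mathbf e_k)z$ is nonnegative and has bounded coefficients.
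Thus $0\leq\phi(0)+\phi'(0)t+ct^2$ on $[-1,1]$ with $c\geq\phi(0)$, whence $|\phi'(0)|\leq2\sqrt{c\phi(0)}$.
It follows that the linear part of $H_{ij}$ has coefficients of modulus at most $c\max\{\theta_i,\theta_j\}$.
The part of $z^TH(x)z$ that is linear in $x$ is therefore $2\sum_i\theta_iz_iq_i(x,z)$, where the $q_i$ are bilinear with bounded coefficients.
Consequently,
\begin{equation*}
z^TH(x)z=\sum_i(\theta_iz_i+q_i)^2+R,
\end{equation*}
where $R$ is a bounded combination of monomials $z_iz_jx^\alpha$ with $2\leq|\alpha|\leq2d-2$.
As in Lemma~\ref{dom}, $-R\preceq c\|z\|^2(\|x\|^2+\|x\|^{2d-2})$.
Since $z^T\nabla^2(\|x\|^{2k})z\succeq\|z\|^2\|x\|^{2k-2}$, the polynomial $p+c(\|x\|^4+\|x\|^{2d})$ is SOS-convex.
It is nonnegative and coercive, so Lemma~\ref{known}(iii) applies at its minimizer.
\end{proof}

\section{High-Degree Perturbations and Entire Sums of Squares}\label{sect:3}

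For $B,\tau>0$, let $\cE(B,\tau)$ be the class of power series $F=\sum_\alpha F_\alpha x^\alpha$, with coefficients in some real Hilbert space, such that
\begin{equation*}
\sum_{|\alpha|=k}\|F_\alpha\|\leq B\tau^k/k!\quad\text{for all }k\geq0.
\end{equation*}
Let $\cS(B,\tau)$ consist of the functions $\|F(x)\|^2$ on $\R^n$ with $F\in\cE(\sqrt B,\tau/2)$, and let $\cS$ be the union of these classes.
By the binomial theorem, $\cS(B,\tau)\subset\cE(B,\tau)$.
The class $\cS$ contains $\Sigma$ and is invariant under dilations.
Direct sums and tensor products show that it is closed under addition and multiplication.

The first lemma returns from $\cS$ to polynomials.

\begin{lemma}\label{trunc}
Let $M\geq0$ and $r\geq\max\{2M,1\}$, and put
\begin{equation*}
U:=(6\tau\|x\|/r)^2,\qquad E:=B(2^{-r}U^M+2^rU^r).
\end{equation*}
\begin{enumerate}[\upshape (i)]
\item If $w\in\cS(B,\tau)$, then $w_{\leq r}+E\in\Sigma$.
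\item If $w\in\cE(B,\tau)$ is scalar, then $|w-w_{\leq r}|\leq E$ where $U\leq1$, and $|w_{\leq r}|\leq E$ where $U\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho:=r/(6\tau)$. Then
\begin{equation*}
\sum_{k>r}\frac{(\tau\rho)^k}{k!}\leq\sum_{k>r}(e/6)^k\leq2^{-r},\qquad \sum_{k\leq r}\frac{(\tau\rho)^k}{k!}\leq e^{r/6}\leq2^r.
\end{equation*}
Together with $|x^\alpha|\leq\rho^{|\alpha|}U^{|\alpha|/2}$, this proves (ii).
For (i), write $w=\|F\|^2$.
The polynomial $\|F_{\leq r}\|^2$ is SOS.
The terms of $q:=\|F_{\leq r}\|^2-w_{\leq r}$ have degrees in $(r,2r]$, and $\|q(\rho\,\cdot)\|_1\leq B2^{-r}$.
Lemma~\ref{dom} gives $q\preceq E$.
\end{proof}

The next lemma glues a family of SOS polynomials.
Given an integer $D\geq1$, let $\varphi(t)$ be the positive multiple of $(\sin t/t)^{D+1}$ with $\int\varphi^2=1$, and let $W(z):=\prod_j\varphi(z_j)^2$.
This is an even probability density with finite moments up to order $2D$.

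\begin{lemma}\label{glue}
Let $\sigma_u\in\Sigma_{2D}$ depend continuously on $u\in\R^n$, with $\|\sigma_u\|_1\leq B(1+\|u\|)^{2D}$.
Then, for $0<\delta\leq1$, the function
\begin{equation*}
w(x):=\int_{\R^n}W(z)\,\sigma_{x-\delta z}(x)\,dz
\end{equation*}
belongs to $\cS(c_0B,c_0/\delta)$, where $c_0$ depends only on $n$ and $D$.
\end{lemma}

\begin{proof}
Let $G_u$ be the positive semidefinite Gram matrix of $\sigma_u$ of least Frobenius norm.
It is a semialgebraic function of $\sigma_u$, and hence measurable in $u$.
Integrating $\sigma_u$ over the unit cube shows that $\operatorname{tr}G_u\leq c\|\sigma_u\|_1$.
For $x\in\mathbb C^n$ define a vector-valued function $F(x)$ of $u$ by
\begin{equation*}
F(x)(u):=\delta^{-n/2}\prod_j\varphi\Bigl(\frac{x_j-u_j}{\delta}\Bigr)\,G_u^{1/2}\lceil x\rceil_D.
\end{equation*}
For real $x$, its squared $L^2$ norm is $w(x)$.
For $\zeta\in\mathbb C$ and $t\in\R$,
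\begin{equation*}
|\varphi(\zeta-t)|\leq\frac{c\,e^{(D+1)|\zeta|}}{(1+|\zeta-t|)^{D+1}}\leq\frac{c\,e^{2(D+1)|\zeta|}}{(1+|t|)^{D+1}}.
\end{equation*}
Since $1+\|u\|\leq\prod_j(1+|u_j|/\delta)$, we obtain
\begin{equation*}
\|F(x)(u)\|^2\leq cB\,e^{c\|x\|_\infty/\delta}\prod_j\delta^{-1}(1+|u_j|/\delta)^{-2}.
\end{equation*}
By dominated convergence, $F$ is an entire $L^2$-valued function, and $\|F(x)\|\leq c\sqrt B\,e^{c\|x\|_\infty/\delta}$.
Its Taylor coefficients are real.
For $|\alpha|=k\geq1$, Cauchy's estimate on the polydisc of radius $k\delta$ gives $\|F_\alpha\|\leq c\sqrt B\,(c/(k\delta))^k$.
There are at most $n^k$ such indices, and $k^k\geq k!$. The claim follows.
\end{proof}

We also need a partition of unity within $\cS$.

\begin{lemma}\label{cut}
Let $N\geq1$, $X(t):=(\sin t/t)^2$, and $\chi_0:=1-(1-X^N)^N$.
Then $\chi_0(\|x\|)$ and $1-\chi_0(\|x\|)$ belong to $\cS$, and
\begin{equation*}
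\chi_0(t)\leq Nt^{-2N},\qquad1-\chi_0(t)\leq N^Nt^{2N}.
\end{equation*}
\end{lemma}

\begin{proof}
The series $\sum_k(-1)^ks^{2k}\|x\|^{2k}/(2k+1)!$ has square $X(s\|x\|)$.
Taking $s=1$ shows that $X(\|x\|)\in\cS$.
Regarding its coefficients as functions of $s$ and using
\begin{equation*}
1-X(t)=4\int_0^1(1-s)\sin^2(st)\,ds=t^2\int_0^14(1-s)s^2X(st)\,ds,
\end{equation*}
we get $1-X(\|x\|)\in\cS$, and also $1-X(t)\leq t^2$.
All assertions now follow from $1-X^N=(1-X)\sum_{j=0}^{N-1}X^j$ and $\chi_0=X^N\sum_{j=0}^{N-1}(1-X^N)^j$.
\end{proof}

We can now prove the factorial upper bound.

\begin{proposition}\label{upper}
Let $p\in\R[x]_{2d}$ be convex, with $p(0)=0$ and $p>0$ elsewhere, and let \eqref{local} hold for some $M\geq1$.
Then there are $A,c>0$ such that, for all large $r$,
\begin{equation*}
p+(A\|x\|/r)^{2r}\succeq c\,(\|x\|/r)^{2M}.
\end{equation*}
\end{proposition}

\begin{proof}
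\emph{Step 1: a certificate away from the origin.}
By Lemma~\ref{convex}(i), there is $b_0>0$ such that, for every $\rho\in(0,1]$ and $b:=b_0\rho^{2d-2}$,
\begin{equation*}
p(u)/2\geq b(\|u\|^2-\rho^2/2)\quad\text{for all }u\in\R^n.
\end{equation*}
Lemma~\ref{convex}(ii) with $\epsilon=b\rho^2/2$ gives $A_\rho$ such that, for all $u$,
\begin{equation*}
\sigma_u(x):=p(x)-b(\|u\|^2-\rho^2)+A_\rho\|x-u\|^{2d}\in\Sigma_{2d}.
\end{equation*}
Lemma~\ref{glue} with $D=d$ then shows that
\begin{equation*}
p-b(\|x\|^2-\rho^2)-b\delta^2\int W\|z\|^2dz+A_\rho\delta^{2d}\int W\|z\|^{2d}dz\in\cS.
\end{equation*}
Since $d\geq2$, the last two terms have a negative sum for small $\delta$.
Hence $p-\ell_2(\|x\|)\in\cS$, where $\ell_2(t):=b(t^2-\rho^2)$.

\emph{Step 2: joining it to the local certificate.}
Put $\ell_1(t):=2at^{2M}-A_0t^{2N}$, $\chi(t):=\chi_0(\rho^{-d/N}t)$, and $\ell:=\chi\ell_1+(1-\chi)\ell_2$.
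With all these functions evaluated at $\|x\|$, Step~1, \eqref{local}, and Lemma~\ref{cut} give
\begin{equation}\label{entire}
p-\ell=\chi\,(p-\ell_1)+(1-\chi)(p-\ell_2)\in\cS.
\end{equation}
Moreover, $0\leq\chi(t)\leq N\rho^{2d}t^{-2N}$ and $0\leq1-\chi(t)\leq N^N\rho^{-2d}t^{2N}$.
Choose $t_0>0$ with $\ell_1(t)\geq at^{2M}$ on $[0,t_0]$.
Since $N>\max\{M,d\}$, the following hold for a sufficiently small $\rho<t_0$, which we now fix.
\begin{itemize}
\item On $[0,\rho]$ we have $\chi\geq\frac12$, and $\ell(t)\geq\frac a2t^{2M}-b_0N^Nt^{2N}\geq\frac a4t^{2M}$.
\item On $(\rho,t_0]$ both $\ell_1$ and $\ell_2$ are positive, and so is $\ell$.
\item On $[t_0,\infty)$ we have $\chi\leq\frac12$, and $\ell(t)\geq\frac14b_0\rho^{2d-2}t^2-NA_0\rho^{2d}\geq\frac b8t^2$.
\end{itemize}
By continuity, there is $a_1>0$ with $\ell(t)\geq2a_1\min\{t^{2M},t^2\}$ for all $t$.

\emph{Step 3: truncation.}
By \eqref{entire}, we may choose $B,\tau$ with $p-\ell(\|x\|)\in\cS(B,\tau)$ and $\ell(\|x\|)\in\cE(B,\tau)$.
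Let $r$ be large, and let $U,E$ be as in Lemma~\ref{trunc}.
Part (i) of that lemma gives $p\succeq\ell_{\leq r}(\|x\|)-E$.
We claim that, pointwise,
\begin{equation}\label{radial}
\ell_{\leq r}(\|x\|)-E\geq a_1U^M-3^rU^r.
\end{equation}
Note that $U\leq\|x\|^2$ for $r\geq6\tau$.
Where $U\leq1$, we thus have $\ell(\|x\|)\geq2a_1U^M$, and by part (ii) the left side of \eqref{radial} is at least $2a_1U^M-2E$.
Where $U\geq1$, it is at least $-2E\geq-4B2^rU^r$, while $U^M\leq U^r$.
In both cases \eqref{radial} follows for large $r$.
Its two sides are even polynomials in $\|x\|$, so their difference is SOS by Lemma~\ref{known}(i).
Thus $p+3^rU^r\succeq a_1U^M$, as required.
\end{proof}

\begin{corollary}\label{equiv}
Let $p\in\R[x]_{2d}$ be convex and nonnegative, and let $p(x^*)=0$.
The following are equivalent:
\begin{enumerate}[\upshape (i)]
\item $p$ is locally SOS at $x^*$;
\item $p$ is SOS to order $2M_0$ at $x^*$;
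\item there is $A>0$ such that $p+(A\|x-x^*\|/r)^{2r}\in\Sigma$ for all large $r$.
\end{enumerate}
They imply that $\varepsilon_r(p)\leq(c/r)^{2r}$ for all $r\geq d$.
\end{corollary}

\begin{proof}
Clearly (iii)$\Rightarrow$(i)$\Rightarrow$(ii).
Assume (ii), and translate $x^*$ to $0$.
The zero set $Z$ of $p$ is convex, and it contains every line on which it contains a segment.
So $Z$ is a linear subspace.
For $z\in Z$, the polynomial $t\mapsto p(x+tz)$ takes values in $[0,p(2x)/2]$ by convexity, and is therefore constant.
Thus $p$ depends only on the projection $x'$ of $x$ onto $Z^\perp$.
Unless $p=0$, Lemma~\ref{slack} and Proposition~\ref{upper} apply to the restriction of $p$ to $Z^\perp$.
Since $\|x'\|^{2r}\preceq\|x\|^{2r}$, we obtain (iii).

By \eqref{hur}, $\|x-x^*\|^{2r}\preceq c^{r}(1+\Theta_r)$.
This gives the last assertion for large $r$, and enlarging $c$ covers the remaining levels.
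\end{proof}

The factorial rate cannot be improved for any polynomial that is not SOS.

\begin{proposition}\label{lower}
Let $\cP\subset\R[x]_{2d}$ be compact and disjoint from $\Sigma$.
Then there is $c>0$ such that $\varepsilon_r(p)\geq(c/r)^{2r}$ for all $p\in\cP$ and $r\geq d$.
\end{proposition}

\begin{proof}
Suppose that $\varepsilon:=\varepsilon_r(p)\leq(L/(sr))^{2r}$ with $s\geq\max\{L,6d\}$.
It suffices to bound $s$ independently of $p$ and $r$.
Write $p+\varepsilon(1+\Theta_r)=\|P\|^2$ with a vector $P$ of polynomials of degree at most $r$.
We have $\varepsilon(1+\Theta_r)\leq2$ for $\|x\|\leq sr$, and $\varepsilon(1+\Theta_r)\leq c/s$ for $\|x\|\leq1$.
In particular, $\|P(x)\|\leq c(1+\|x\|)^d$ for $\|x\|\leq sr$.

For unit vectors $\xi,\xi'$, put $Q(t):=s^{-d}\langle\xi',P(st\xi)\rangle$.
Then $|Q(t)|\leq c(1+|t|)^d$ on $[-r,r]$.
Let $\nu\in\{r,r+1\}$ be odd, and put
\begin{equation*}
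J(t):=\left(\frac{\sin(\nu\arcsin(t/r))}{\nu t/r}\right)^d.
\end{equation*}
This is a polynomial of degree at most $dr$, with $J(0)=1$ and $|J(t)|\leq\min\{1,|t|^{-d}\}$ on $[-r,r]$.
Hence $|QJ|\leq c$ on $[-r,r]$.
By Lemma~\ref{known}(iv), the $k$th coefficients of $J$ and $QJ$ have modulus at most $d^k/k!$ and $c(d+1)^k/k!$, respectively.
On the complex disc $|t|\leq1/(3d)$ we get $|J-1|\leq e^{1/3}-1<\frac12$ and $|QJ|\leq c$, so that $|Q|\leq c$.
Cauchy's estimates give $|Q(t)-Q_{\leq d}(t)|\leq c|t|^{d+1}$ for $|t|\leq1/(6d)$.

Taking $|t|\leq1/s$ and varying $\xi,\xi'$, we find that $\|P-P_{\leq d}\|\leq c/s$ on the unit ball.
Therefore $\bigl|p-\|P_{\leq d}\|^2\bigr|\leq c/s$ there.
Since $\cP$ has positive distance from the closed cone $\Sigma_{2d}$, this bounds $s$.
\end{proof}

To handle polynomials that are not locally SOS, we compare level $r$ with certificates of fixed degree at scale about $1/r$.
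For $D\geq2d$ and $0<\delta\leq1$, let $\omega_D(p,\delta)$ be the least $\omega\geq0$ such that
\begin{equation}\label{omega}
p(u+\delta z)+\omega\Bigl(1+\sum_{j=1}^nz_j^{2D}\Bigr)\ \text{ is SOS in $z$ for every }u\in[-L,L]^n.
\end{equation}
By \eqref{hur}, $\omega_D(p,\delta)\leq c\|p\|_1$.

\begin{proposition}\label{transfer}
Let $\cP\subset\R[x]_{2d}$ be bounded and let $D\geq2d$.
There are $A\geq D$ and $c>0$ such that the following hold for all $p\in\cP$ and $r\geq A$.
\begin{enumerate}[\upshape (i)]
\item $\varepsilon_r(p)\leq c\,\bigl(\omega_D(p,A/r)+r^{2D}2^{-r}\bigr)$.
\item $\omega_D(p,\delta)\leq c\,\bigl(\varepsilon_r(p)+r^{D+1}\delta^D\bigr)$ whenever $\delta\leq r^{-1-1/D}$.
\item For each $u\in[-L,L]^n$ there is $\sigma\in\Sigma_{2D}$ with $\|\sigma\|_1\leq cr^{2D+2}$ and $\|\sigma_{\leq D}-p(u+\cdot)\|_1\leq cr^D\varepsilon_r(p)$.
\item If $p$ is convex and nonnegative, then $\omega_D(p,\delta)\leq c\delta^4$ for all $\delta\in(0,1]$, and $\varepsilon_r(p)\leq cr^{-4}$.
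\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $c_0$ be valid in Lemma~\ref{glue} in dimensions $n$ and $1$.
Put $A:=\max\{D,12c_0L\sqrt n\}$, $\delta:=A/r$, and $\omega:=\omega_D(p,\delta)$.
Let $\Pi$ be the projection of $\R$ onto $[-L,L]$.
By \eqref{omega},
\begin{equation*}
\sigma_u(x):=p(x)+\omega\Bigl(1+\sum_j\delta^{-2D}(x_j-\Pi(u_j))^{2D}\Bigr)\in\Sigma_{2D}
\end{equation*}
for all $u\in\R^n$, and $\|\sigma_u\|_1\leq cr^{2D}$.
Lemma~\ref{glue} gives
\begin{gather*}
p+\omega\Bigl(1+\sum_jb(x_j)\Bigr)\in\cS(B,c_0/\delta),\qquad B=cr^{2D},\\
b(t):=\int\varphi(s)^2\,\delta^{-2D}\bigl(t-\Pi(t-\delta s)\bigr)^{2D}ds.
\end{gather*}
The same lemma in one variable gives $b\in\cS(B,c_0/\delta)$.
We apply Lemma~\ref{trunc} with $M=0$.
The choice of $A$ ensures that $2^rU^r\preceq2^{-r}(\|x\|^2/(nL^2))^r$, so $E\preceq2^{1-r}B(1+\Theta_r)$ by \eqref{hur}.
Hence
\begin{equation}\label{glued}
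p+\omega\Bigl(1+\sum_jb_{\leq r}(x_j)\Bigr)+2^{1-r}B(1+\Theta_r)\in\Sigma.
\end{equation}
Let $\theta:=\max\{|t|/L-1,0\}$.
Since $|t-\Pi(t-\delta s)|\leq L\theta+\delta|s|$ and $\binom{2r}{2D}\geq(r/D)^{2D}$, we have
\begin{equation*}
0\leq b(t)\leq c\bigl(1+(r\theta)^{2D}\bigr)\leq c\bigl(1+(t/L)^{2r}\bigr).
\end{equation*}
As $2^{-r}B$ is bounded, Lemma~\ref{trunc}(ii) in one variable gives $b_{\leq r}(t)\leq c(1+(t/L)^{2r})$ on $\R$.
The difference of the two sides is univariate, hence SOS.
Inserting this in \eqref{glued} proves (i).

(ii), (iii) Put $\beta:=1+1/D$, $\varepsilon:=\varepsilon_r(p)$, and write $p+\varepsilon(1+\Theta_r)=\|P\|^2$.
By \eqref{hur}, $\|P\|^2\leq c(1+\Theta_r)$.
For $u\in[-L,L]^n$ and unit vectors $\xi,\xi'$, the polynomial $Q(t):=\langle\xi',P(u+t\xi)\rangle$ thus satisfies
\begin{equation*}
|Q(t)|\leq c(1+|t|/L)^r\leq c\exp(cr|t|^{1/\beta}),\quad t\in\R.
\end{equation*}
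The Poisson inequality for polynomials in a half-plane gives, for $\zeta\in\mathbb C$,
\begin{equation*}
\log|Q(\zeta)|\leq\frac1\pi\int_\R\frac{\log|Q(\operatorname{Re}\zeta+s\operatorname{Im}\zeta)|}{1+s^2}\,ds\leq c+cr|\zeta|^{1/\beta},
\end{equation*}
where we used $1/\beta<1$.
So $|Q|\leq c$ on the disc $|\zeta|\leq r^{-\beta}$.
By Cauchy's estimates and equivalence of norms on $\R[x]_D$, the vector coefficients of $P(u+\cdot)$ of degree $k\leq D$ have norm at most $cr^{\beta k}$.

Let $\sigma:=\|P(u+\cdot)_{\leq D}\|^2$.
Its coefficients of degree $k$ are $O(r^{\beta k})$, and
\begin{equation*}
\sigma_{\leq D}-p(u+\cdot)=\varepsilon\,\bigl(1+\Theta_r(u+\cdot)\bigr)_{\leq D}
\end{equation*}
has coefficients $O(\varepsilon r^k)$ in degree $k$.
This proves (iii).
For $\delta\leq r^{-\beta}$ it also gives $\|\sigma(\delta\,\cdot)-p(u+\delta\,\cdot)\|_1\leq c(\varepsilon+(r^\beta\delta)^D)$, and (ii) follows from \eqref{hur}.

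(iv) Lemma~\ref{quartic}, applied to $p(u+\cdot)$, shows that $p(u+\delta z)+c\delta^4(\|z\|^4+\|z\|^{2d})$ is SOS for $u\in[-L,L]^n$.
Now use \eqref{hur} and (i).
\end{proof}

\section{Convergence Rates for Fractional Programs with Convex Polynomials}\label{sect:4}

We return to \eqref{FP}, with convex $f,-g,h_1,\ldots,h_m\in\R[x]_{2d}$.
The CCT $(s,t)=(x,1)/g(x)$ leads to a convex problem whose dual maximizes $\gamma$ subject to the nonnegativity of $f+\sum_i\lambda_ih_i-\gamma g$.
For $r\geq d$ and a constant $C>0$, the relaxation of this dual introduced in \cite{YJL} is
\begin{align}\label{Dr}
v_r:=\sup_{\lambda\geq0,\ \gamma\geq0,\ \eta\geq0}\quad&\gamma-C\eta\tag{${\rm D}_r$}\\
{\rm s.t.}\quad&f+\sum_{i=1}^m\lambda_ih_i-\gamma g+\eta(1+\Theta_r)\in\Sigma_{2r}.\nonumber
\end{align}
For $y=(y_\alpha)_{|\alpha|\leq2r}$, let $L_y$ be the linear functional with $L_y(x^\alpha)=y_\alpha$, and let $\mathbf M_r(y):=(y_{\alpha+\beta})_{|\alpha|,|\beta|\leq r}$.
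The SDP dual of \eqref{Dr} is
\begin{align}\label{Qr}
\inf_y\quad&L_y(f)\tag{${\rm Q}_r$}\\
{\rm s.t.}\quad&L_y(g)\geq1,\quad L_y(h_i)\leq0,\ i=1,\ldots,m,\nonumber\\
&L_y(1+\Theta_r)\leq C,\quad\mathbf M_r(y)\text{ is positive semidefinite}.\nonumber
\end{align}
The following assumptions are in force for the rest of the paper.
\begin{itemize}
\item[\textbf{(H1)}] $f\geq0$ and $g>0$ on $K$.
\item[\textbf{(H2)}] Problem \eqref{FP} has a minimizer $x^*$ with $\|x^*\|<L$ and $Cg(x^*)>2$.
\end{itemize}
In \cite{YJL}, the set $K$ is nonempty and compact, $L>\max_K\|x\|$, and $C>2/\min_Kg$.
These conditions imply {\bf (H2)}.
The Slater condition, that $h_i(\hat x)<0$ for some $\hat x$ and all $i$, is assumed only where stated.
Put
\begin{gather*}
\Delta_r:=v^*-v_r,\qquad\Phi_\lambda:=f-v^*g+\sum_{i=1}^m\lambda_ih_i,\\
\Lambda:=\{\lambda\in\R^m_+\mid\Phi_\lambda\geq0\text{ on }\R^n\}.
\end{gather*}
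For $\lambda\geq0$, the polynomial $\Phi_\lambda$ is convex and $\Phi_\lambda(x^*)\leq0$, with equality if $\lambda\in\Lambda$.

\begin{lemma}\label{reduce}
For every $r\geq d$, we have $\Delta_r\geq0$, and \eqref{Qr} attains the optimal value $v_r$.
Under the Slater condition, $\Lambda\neq\emptyset$, and there are a polytope $\Gamma$ with $\Lambda\subset\Gamma\subset\R^m_+$ and a constant $c>0$ such that
\begin{equation}\label{mu}
c\mu_r\leq\Delta_r\leq C\mu_r,\quad\text{where}\quad\mu_r:=\min_{\lambda\in\Gamma}\varepsilon_r(\Phi_\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\lambda,\gamma,\eta)$ be feasible for \eqref{Dr}, and put $\Delta:=v^*-\gamma+C\eta$.
Evaluation at $x^*$ gives $(v^*-\gamma)g(x^*)+2\eta\geq0$, so that
\begin{equation}\label{eta}
\Delta\geq\bigl(C-2/g(x^*)\bigr)\eta\geq0.
\end{equation}
Thus $\Delta_r\geq0$.
If $\lambda_i=\gamma=1$ and $\eta$ is large, then by \eqref{hur} the polynomial in \eqref{Dr} is $\succeq\|\lceil x\rceil_r\|^2$.
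So \eqref{Dr} is strictly feasible, and SDP duality~\cite{Klerk} gives the assertion about \eqref{Qr}.

For any $\lambda\geq0$, the triple $(\lambda,v^*,\varepsilon_r(\Phi_\lambda))$ is feasible.
This gives the upper bound in \eqref{mu} and shows that $\Delta_r$ is bounded.
Conversely, \eqref{eta} implies $\eta\leq c\Delta$ and $|v^*-\gamma|\leq c\Delta$.
Applying \eqref{hur} to $g$, we obtain
\begin{equation}\label{cert}
\Phi_\lambda+c\Delta(1+\Theta_r)\in\Sigma.
\end{equation}

Now let $\hat x$ be a Slater point.
Moving it towards $x^*$, we may assume that $\|\hat x\|<L$.
Since $f-v^*g$ is convex with minimum $0$ on $K$, Lagrange duality gives $\Lambda\neq\emptyset$.
Evaluating \eqref{cert} at $\hat x$ bounds $\sum_i\lambda_i$, independently of $r$, for all feasible triples with $\Delta\leq\Delta_r+1$.
Likewise, $\Phi_\lambda(\hat x)\geq0$ bounds $\Lambda$.
Let $\Gamma\subset\R^m_+$ be a simplex containing all these multipliers.
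Letting $\Delta$ tend to $\Delta_r$ in \eqref{cert} gives the lower bound in \eqref{mu}.
\end{proof}

Our first theorem removes the Slater and rank conditions from the convergence and extraction results of \cite{YJL}.
Its proof uses an approximate form of Lasserre's Jensen inequality for SOS-convex polynomials~\cite{Lasserre2009}.

\begin{theorem}\label{extract}
For each $r\geq2d$, let $y=y^{(r)}$ be any optimal solution to \eqref{Qr}.
Then $y_0$ is bounded below by a positive constant independent of $r$, and the point
\begin{equation*}
\bar x_r:=\frac1{y_0}\bigl(L_y(x_1),\ldots,L_y(x_n)\bigr)
\end{equation*}
satisfies, for all large $r$,
\begin{equation*}
g(\bar x_r)>0,\qquad h_i(\bar x_r)\leq cr^{-4}\ \ (i=1,\ldots,m),\qquad\frac{f(\bar x_r)}{g(\bar x_r)}\leq v^*+cr^{-4}.
\end{equation*}
Moreover, $v_r\to v^*$, and the distance from $\bar x_r$ to the solution set of \eqref{FP} tends to zero.
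\end{theorem}

\begin{proof}
By \eqref{hur}, $|L_y(q)|\leq C\|q(L\,\cdot)\|_1$ for $q\in\R[x]_{2r}$.
The Cauchy--Schwarz inequality gives $1\leq L_y(g)^2\leq y_0L_y(g^2)\leq cy_0$.
Hence $1/c\leq y_0\leq C$, and the points $\bar x_r$ are bounded.

For $q\in\{f,-g,h_1,\ldots,h_m\}$, the polynomials $p:=q-q(\bar x_r)-\nabla q(\bar x_r)^T(x-\bar x_r)$ are convex and nonnegative, and they form a bounded set.
For large $r$, Proposition~\ref{transfer}(iv) gives
\begin{equation*}
L_y(q)-y_0q(\bar x_r)=L_y(p)\geq-C\varepsilon_r(p)\geq-cr^{-4}.
\end{equation*}
Therefore,
\begin{equation}\label{jensen}
y_0h_i(\bar x_r)\leq cr^{-4},\quad y_0g(\bar x_r)\geq1-cr^{-4},\quad y_0f(\bar x_r)\leq v_r+cr^{-4}.
\end{equation}
Since $v_r\leq v^*$ and $v^*\geq0$, the stated estimates follow.

By \eqref{jensen}, the sequence $(\bar x_r,y_0^{(r)},v_r)$ is bounded, and each cluster point $(\bar x,t,v)$ satisfies $\bar x\in K$, $tg(\bar x)\geq1$, and $tf(\bar x)\leq v$.
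Thus $v^*\leq f(\bar x)/g(\bar x)\leq tf(\bar x)\leq v\leq v^*$, which proves the last assertion.
\end{proof}

We now come to the main result.

\begin{theorem}\label{main}
Let $f,-g,h_1,\ldots,h_m\in\R[x]_{2d}$ be convex, and suppose that {\bf (H1)}, {\bf (H2)}, and the Slater condition hold.
Then exactly one of the following cases occurs.
\begin{enumerate}[\upshape (a)]
\item Some $\Phi_\lambda$ with $\lambda\in\Lambda$ is SOS.
In this case $v_r=v^*$ for all $r\geq d$.
\item No $\Phi_\lambda$ with $\lambda\in\Lambda$ is SOS, but one of them is locally SOS at $x^*$.
In this case there are $c_1,c_2>0$ such that
\begin{equation*}
\left(\frac{c_1}r\right)^{2r}\leq v^*-v_r\leq\left(\frac{c_2}r\right)^{2r}\quad\text{for all }r\geq d.
\end{equation*}
\item No $\Phi_\lambda$ with $\lambda\in\Lambda$ is locally SOS at $x^*$.
In this case $0<v^*-v_r=O(r^{-4})$, and there is a real number $\kappa\geq4$ such that
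\begin{equation*}
v^*-v_r=r^{-\kappa+o(1)}\quad\text{as }r\to\infty.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
The three conditions are exclusive and exhaustive, and by \eqref{mu} it suffices to estimate $\mu_r$.
In case (a), $\mu_r=0$.
In the other two cases, the compact set $\cP:=\{\Phi_\lambda\mid\lambda\in\Gamma\}$ is disjoint from $\Sigma$, since $\Phi_\lambda\in\Sigma$ would imply $\lambda\in\Lambda$.
Proposition~\ref{lower} then gives $\mu_r\geq(c/r)^{2r}$.
In case (b), Corollary~\ref{equiv} gives the matching upper bound.

Consider case (c).
The bound $O(r^{-4})$ follows from Proposition~\ref{transfer}(iv), because $\Lambda\neq\emptyset$.
For $D\geq2d$, put
\begin{equation*}
\omega_D(\delta):=\min_{\lambda\in\Gamma}\omega_D(\Phi_\lambda,\delta).
\end{equation*}
The minimum is attained since $\Sigma_{2D}$ is closed, and it is positive since $\cP\cap\Sigma=\emptyset$.
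By the Tarski--Seidenberg theorem, $\omega_D$ is semialgebraic.
Lemma~\ref{known}(vi) gives $\omega_D(\delta)\sim a_D\delta^{\kappa_D}$ with $a_D>0$, and $\kappa_D\geq4$ by Proposition~\ref{transfer}(iv).
Define
\begin{equation}\label{kappa}
\kappa:=\sup_{D\geq2d}\kappa_D.
\end{equation}
By Proposition~\ref{transfer}(i),
\begin{equation}\label{eachD}
\mu_r=O(r^{-\kappa_D})\quad\text{for every }D\geq2d.
\end{equation}

We first show that $\kappa<\infty$.
Suppose not, so that $\mu_r$ decays faster than every power of $1/r$.
Fix $D:=2\max\{d,M_0\}$ and consider the semialgebraic function
\begin{equation*}
\psi(t):=\min\bigl\{\|\sigma_{\leq D}-\Phi_\lambda(x^*+\cdot)\|_1\ \big|\ \lambda\in\Gamma,\ \sigma\in\Sigma_{2D},\ \|\sigma\|_1\leq1/t\bigr\}.
\end{equation*}
By Proposition~\ref{transfer}(iii), $\psi(r^{-2D-3})\leq cr^D\mu_r$ for large $r$.
So $\psi$ is not asymptotic to a positive multiple of a power of $t$, and by Lemma~\ref{known}(vi) it vanishes for small $t$.
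Hence $\Phi_\lambda(x^*+\cdot)=\sigma_{\leq D}$ for some $\lambda\in\Gamma$ and $\sigma\in\Sigma$.
From $0\leq\sigma(0)=\Phi_\lambda(x^*)\leq0$ we get $\Phi_\lambda(x^*)=0$ and $\nabla\Phi_\lambda(x^*)=\nabla\sigma(0)=0$.
By convexity, $\lambda\in\Lambda$.
Corollary~\ref{equiv} now shows that $\Phi_\lambda$ is locally SOS at $x^*$, a contradiction.

Finally, take any $D\geq2d$ with $D>\kappa$, and put
\begin{equation*}
\theta:=\frac{D+2}{D-\kappa},\qquad\delta:=r^{-\theta}.
\end{equation*}
Then $\delta\leq r^{-1-1/D}$ and $r^{D+1}\delta^D=\delta^\kappa/r$, whereas $\omega_D(\delta)\geq\frac12a_D\delta^\kappa$ for large $r$.
Proposition~\ref{transfer}(ii) therefore gives $\mu_r\geq cr^{-\theta\kappa}$ for large $r$.
Since $\theta\to1$ as $D\to\infty$, this and \eqref{eachD} prove that $\log\mu_r/\log r\to-\kappa$.
\end{proof}

\begin{remark}
\begin{enumerate}[\upshape (i)]
\item In case (b), the least level at which the error is at most $\epsilon$ equals
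\begin{equation*}
\left(\frac12+o(1)\right)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad\text{as }\epsilon\downarrow0.
\end{equation*}
The leading term does not depend on the data, the degree, or the dimension.
In case (c), this level is $\epsilon^{-1/\kappa+o(1)}$.
No instance has an intermediate rate, such as an exactly geometric one.
\item The rank-one condition of \cite[Theorem 4.4]{YJL} makes $L_y$ a multiple of the evaluation at a feasible point, which forces $v_r=v^*$.
By Theorem~\ref{main}, it can hold only in case (a), where the first relaxation is already exact with $\eta=0$.
Theorem~\ref{extract} applies in all three cases.
\item Taking $g=1$ and $m=0$ gives the same trichotomy for the Lasserre--Netzer numbers $\varepsilon_r(f)$ of a nonnegative convex polynomial $f$ with a zero of norm less than $L$.
\end{enumerate}
\end{remark}

\subsection{Two illustrative examples}

SOS-convex data belong to case (a), by Lemma~\ref{known}(iii).
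For the other cases, let $q$ be a convex form of degree $2d$ that is not SOS.
Such forms exist for every $d\geq2$ in sufficiently many variables \cite{Blekherman}, and an explicit quartic is given in \cite{Saunderson}.
The form $q$ is nonnegative.
It is not locally SOS at $0$, because the lowest homogeneous part of an SOS is SOS.
Nonconvex forms play a similar role in the lower bounds of \cite{Blom}.
In both examples we take $g=1$, $L=2$, and $C=3$, so the hypotheses of \cite{YJL} hold.
Also $x^*=0$, $v^*=0$, and $\Lambda=\{0\}$.

\begin{example}
Let $h_1=\|x\|^2-1$.
The numerator $f=q+\|x\|^2$ is not SOS, since its leading form is not.
By Lemma~\ref{slack} and Proposition~\ref{upper},
\begin{equation}\label{qplus}
q+\|x\|^2+(A\|x\|/r)^{2r}\in\Sigma\quad\text{for large }r.
\end{equation}
So this instance is in case (b).

The numerator $f=q$ gives case (c) with $\kappa=2d$.
Indeed, Lemma~\ref{convex}(ii) shows that $q(u/\delta+z)+1+c\|z\|^{2d}$ is SOS for all $u$.
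Multiplying by $\delta^{2d}$ gives $\kappa_D\geq2d$.
Conversely, \eqref{omega} at $u=0$ says that
\begin{equation*}
\delta^{2d}q(z)+\lambda_1(\delta^2\|z\|^2-1)+\omega\Bigl(1+\sum_jz_j^{2D}\Bigr)\in\Sigma,
\end{equation*}
and $z=0$ gives $\lambda_1\leq\omega$.
If $\omega=o(\delta^{2d})$, then dividing by $\delta^{2d}$ and letting $\delta\downarrow0$ would give $q\in\Sigma$.
Hence $\kappa_D=2d$ for all $D$, and every even integer $\kappa\geq4$ occurs.
\end{example}

\begin{example}
Let $q(x)$ have degree $10$, add a variable $t$, and take
\begin{equation*}
f=q(x)+t^4,\qquad h_1=\|x\|^2-t,\qquad h_2=t-1.
\end{equation*}
This instance is in case (c), and we claim that $\kappa=32/3$.

In \eqref{qplus}, replace $x$ by $x/\delta$, where $\delta:=AL\sqrt n/r$.
With \eqref{hur}, this gives $q+\delta^8\|x\|^2+\delta^{10}(1+\Theta_r)\in\Sigma$.
The constant $1$ can be dropped here: the form in Lemma~\ref{known}(ii) with $\alpha_0=0$ shows that $(\|x\|^2/(nL^2))^r\preceq\Theta_r$.
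Doubling $\delta$ improves the certificate to
\begin{equation*}
q+\delta^8\|x\|^2+4^{-r}\delta^{10}\Theta_r\in\Sigma.
\end{equation*}
Moreover, $t^4-\delta^8t+\delta^{32/3}$ is nonnegative, hence SOS.
The multiplier $\lambda=(\delta^8,0)$ therefore gives $\Delta_r=O(r^{-32/3})$.

Conversely, let $\lambda\in\Gamma$ attain $\omega:=\omega_D(\delta)$.
Evaluating \eqref{omega} at $z=0$ and $u=(0,t)$ gives $\lambda_1t-t^4\leq\omega$ for $t\in[0,1]$.
As $\lambda_1$ is bounded, we may take for $t$ a small fixed multiple of $\lambda_1^{1/3}$, and obtain $\lambda_1^{4/3}\leq c\omega$.
Taking $u=0$ in \eqref{omega} and setting the last variable to zero gives
\begin{equation*}
\delta^{10}q(z)+\lambda_1\delta^2\|z\|^2+\omega\Bigl(1+\sum_jz_j^{2D}\Bigr)\in\Sigma.
\end{equation*}
If $\kappa_D>32/3$, then $\lambda_1=o(\delta^8)$ and $\omega=o(\delta^{10})$, which would again give $q\in\Sigma$.
By \eqref{kappa}, $\kappa=32/3$.
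Thus the exponent can be fractional and can exceed the degree of the data.
\end{example}

\subsection{The nondegenerate case}

A second-order condition rules out case (c) and makes the extracted points converge factorially as well.

\begin{theorem}\label{nondeg}
Under the hypotheses of Theorem~\ref{main}, suppose that $\nabla^2\Phi_\lambda(x^*)$ is positive definite for some $\lambda\in\Lambda$.
Then case {\rm (a)} or {\rm (b)} occurs, and the points $\bar x_r$ of Theorem~\ref{extract} satisfy, for all $r\geq2d$,
\begin{equation*}
0\leq v^*-v_r\leq(c/r)^{2r},\qquad\|\bar x_r-x^*\|\leq(c/r)^r.
\end{equation*}
The Hessian condition holds, whatever $g$ and the $h_i$ are, for all convex $f\in\R[x]_{2d}$ outside a fixed set of Lebesgue measure zero.
\end{theorem}

\begin{proof}
By convexity, $x^*$ is the only zero of $\Phi_\lambda$.
Lemma~\ref{slack} and Proposition~\ref{upper} with $M=1$ give, for large $r$,
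\begin{equation*}
\Phi_\lambda+(A\|x-x^*\|/r)^{2r}\succeq cr^{-2}\|x-x^*\|^2.
\end{equation*}
So $\Phi_\lambda$ is locally SOS at $x^*$, and Theorem~\ref{main} gives the first estimate.
If $y$ is optimal for \eqref{Qr}, then $L_y(\Phi_\lambda)\leq v_r-v^*\leq0$.
Applying $L_y$ to the last display, and using \eqref{hur} and the Cauchy--Schwarz inequality, we obtain
\begin{equation*}
y_0\|\bar x_r-x^*\|^2\leq L_y(\|x-x^*\|^2)\leq(c/r)^{2r}.
\end{equation*}
Since $y_0$ is bounded below, the second estimate follows for large $r$.
The points $\bar x_r$ are bounded, so enlarging $c$ covers the other levels.

The convex polynomials in $\R[x]_{2d}$ form a convex cone with $\|x\|^2+\|x\|^{2d}$ in its interior, and the boundary of this cone has measure zero.
If $f$ is an interior point, then $f-\epsilon\|x\|^2$ is convex for some $\epsilon>0$.
Hence $\nabla^2\Phi_\lambda$ is positive definite everywhere.
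\end{proof}

\section{Conclusions}\label{sect:5}

Under the Slater condition, the perturbation hierarchy for \eqref{FP} is exact at once, converges factorially, or converges with a polynomial exponent, and the optimal Lagrangians determine which.
Convergence of the values and of the extracted points needs no constraint qualification.
Three questions are not settled here.
Our constants are not explicit, and we do not know whether $r(v^*-v_r)^{1/(2r)}$ has a limit in case (b).
In case (c), we do not know whether $\kappa$ is always rational, or whether the factor $r^{o(1)}$ can be replaced by constants.

\end{document}
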